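# Two-Tailed Merging

Claude

*Autonomous unpublished manuscript*

### Competing with Every Weight Average at Every Evaluation on Quadratic Losses

## Abstract

Two-Tailed Averaging uses two running averages and periodic loss evaluations to approximate the best tail average of an optimization run. Its optimality guarantee concerns the length of the tail, holds only at some evaluations, and rests on idealized assumptions. For convex quadratic losses, we show that the same storage supports a guarantee on the loss itself, at every evaluation, against every convex combination of the past checkpoints. Our algorithm has no hyperparameters. On any trajectory, its excess loss is at most a universal constant times the sum of the best such combination's excess loss and a remainder that measures cancellation along the trajectory. For SGD on least squares, with any deterministic learning rate schedule bounded by the inverse curvature, we bound the expected remainder with no explicit dependence on the dimension. With $n$ checkpoints and noise of effective dimension at least $n^3$, this gives a constant factor against every fixed averaging scheme. We also prove two limits for deterministic rules. A rule that stores one average and sees only loss values along its search lines has no constant factor, and no fixed number of stored averages can remove the remainder.

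## 1 Introduction

Averaging the iterates of Stochastic Gradient Descent (SGD) removes noise without lowering the learning rate. How much it helps depends on the averaging weights. The best weights depend on the curvature, the noise, the schedule and the stopping time, and finding them in hindsight ordinarily means storing every checkpoint.

Melis (2022) asked whether a constant amount of storage is enough if the loss may be evaluated periodically. His Two-Tailed Averaging (2TA) keeps a short and a long running average and replaces the long one whenever the short one catches up in loss. Its analysis leaves four gaps.

- It compares averaging lengths. Comparing the attained loss with the optimal loss is left open.
- It gives near optimality only once between consecutive switches.
- Its assumptions on the loss curves and the optimal length are not derived for any optimizer.
- Its benchmark, the best tail, can be worse than the best average by a factor proportional to the number of checkpoints.

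We address these gaps for convex quadratic losses. Our algorithm, *Two-Tailed Merging*, also stores two averages, but it updates them by line searches and combines them instead of discarding one. It has the following properties.

- *Anytime.* At every evaluation and on every trajectory, its excess loss is at most $400(\mathrm{OPT}+D^2)$. Here $\mathrm{OPT}$ is the excess loss of the best convex combination in hindsight, and $D$ is the *defect* of the trajectory (Theorem 1).
- *Adaptive.* It is told nothing about the horizon, the schedule, the curvature, the noise or the minimum loss.
- *Applicable to SGD.* On least squares, for every deterministic schedule bounded by the inverse curvature, $\mathbb E D^2$ is at most of order $n^2$ times the noise level of a single direction (Theorem 2). It is therefore negligible when the noise is spread over many directions.
- *Minimal.* A deterministic rule with one average, guided by loss values along its search lines, has no constant factor even when $D=0$ (Theorem 5).

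The main idea is as follows. An average that is updated greedily can be dragged along by correlated checkpoints while its loss barely improves. If it has moved far from an earlier copy of itself, however, their midpoint is much better than that copy. The second average thus turns movement into progress.

## 2 Related Works

### 2.1 Averaging in Pure Optimization

Uniform averaging is due to Ruppert (1988) and Polyak and Juditsky (1992). On least squares, tail averaging has been analyzed with increasing precision by Jain et al. (2018), Zou et al. (2021) and Zhao et al. (2026). Meterez et al. (2026) combine averaging with horizon-free schedules, and Le Roux (2019) approximates tails of a prescribed length in constant memory. In these works the weights are specified in advance.

Shen and Li (2026) optimize over all convex weights. They prove that adaptive weights do not improve the worst-case risk over a class of quadratics, by spreading the noise over many dimensions until its fluctuations are uninformative. Our bound on the defect rests on the same high-dimensional effect, but we compete with the best weights on each instance and under a storage limit. Bhaskara et al. (2026) choose weights from noisy loss estimates so as to dominate a given baseline. Their objective is linear in the weights, and they choose after seeing all estimates.

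### 2.2 Averaging for Generalization

Stochastic Weight Averaging (Izmailov et al., 2018) averages checkpoints to improve generalization. Greedy soups (Wortsman et al., 2022) and the method of Demir et al. (2024) accept a model into the average when validation performance improves. Learned soups (Wortsman et al., 2022) optimize the weights directly and need access to all models. The problem we study, and the idea of attacking it with a short and a long average, come from Melis (2022).

### 2.3 Greedy and Online Methods

Our line search and its separating hyperplane are those of Frank and Wolfe (1956) and Gilbert (1966). Those methods choose their next point, whereas ours receives the points once and in a fixed order.

Certifying an online solution by a coordinatewise increasing dual vector is standard in online packing with convex costs (Buchbinder et al., 2014; Huang and Kim, 2015). If the minimum loss were known and all errors had nonnegative coordinates, our problem would reduce to one of that kind. We assume neither. To our knowledge, no earlier constant-storage method has a loss guarantee against all convex combinations of the checkpoints.

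Section 3 states the problem, and Section 4 gives the algorithm. Section 5 presents the results, whose proofs are in the appendices. Section 6 compares the best average with the best tail.

## 3 Problem Statement

The loss is a convex quadratic on $\mathbb R^d$,
$$f(\theta)=f^\star+g(\theta),\qquad g(\theta)=(\theta-\theta^\star)^\top H(\theta-\theta^\star),\qquad H\succeq0.$$
We call $g$ the *excess loss*. The algorithm can evaluate $f$ but is not given $f^\star$, $\theta^\star$ or $H$.

Every $E$ optimization steps, the algorithm receives an *input* $\theta_t$, for $t=1,2,\dots$, and reports weights $\bar\theta_t$. The input is either the current iterate (a *checkpoint*) or the mean of the last $E$ iterates (a *period mean*, which takes one extra accumulator). For a *window* $W=\{t_0,\dots,t_1\}$ of $n$ consecutive evaluations, let
$$\mathrm{OPT}(W)=\min\Big\{g\Big(\sum_{t\in W}u_t\theta_t\Big):\ u_t\ge0,\ \sum_{t\in W}u_t=1\Big\}.$$
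This benchmark covers all tail, exponential and polynomial averages of the inputs in $W$, and all uniform soups of them, with hyperparameters chosen in hindsight. We want $g(\bar\theta_{t_1})$ to be comparable to $\mathrm{OPT}(W)$ for all windows at once.

## 4 The Algorithm

Let $\mathrm{search}(p,q)$ return any $\gamma\in[0,1]$ that minimizes $f((1-\gamma)p+\gamma q)$.

**Algorithm 1** (Two-Tailed Merging).

```
S, L, α ← θ₁, θ₁, 1
for t = 1, 2, ...
    γ ← search(S, θₜ)
    S, α ← (1−γ)S + γθₜ, (1−γ)α        # add the input
    if α ≤ 1/2
        μ ← search(L, S)
        S ← (1−μ)L + μS                # merge
        L, α ← S, 1
    report S
```

The short average $S$ takes as much of each input as lowers its loss the most. The long average $L$ stays fixed between merges, and $\alpha$ is the share of $S$ that still consists of $L$. Once at least half of $S$ is new, both averages move to the best point between them.

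A quadratic on a line is determined by three values. Since $f(S)$ and $f(L)$ are known from earlier steps, each input costs two loss evaluations, and a merge costs one more. The searches can be done in place by moving $S$ to the midpoint of the segment, evaluating there, and moving on along the same line.

## 5 Analysis of the Algorithm

In SGD on a quadratic, each component of the error is injected at some time and then contracts. The next definitions measure how far a trajectory is from one in which these components never cancel.

**Definition 1** (Fading sequence). A real sequence $(h_t)_{t\in W}$ is *fading* if it is nonnegative and has a *birth time* $b\in W$ such that $h_t=0$ for $t<b$ and $h_{b+1}\ge h_{b+2}\ge\cdots$.

The definition allows $h_b<h_{b+1}$, which is needed for period means.

**Definition 2** (Defect). A *frame* is a matrix $\Phi\in\mathbb R^{N\times d}$, with $N$ arbitrary, such that $\Phi^\top\Phi=H$. Given a frame, let $\varepsilon_i$ be the distance, in the maximum norm, from the sequence $\big((\Phi(\theta_t-\theta^\star))_i\big)_{t\in W}$ to the set of fading sequences. The *defect* is
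$$D(W)=\inf_\Phi\Big(\sum_{i=1}^N\varepsilon_i^2\Big)^{1/2}.$$

Frames appear only in the analysis and may depend on the whole trajectory. Our main result assumes nothing about the inputs.

**Theorem 1** (Anytime guarantee). *For every convex quadratic loss, every sequence of inputs and every window $W=\{t_0,\dots,t_1\}$, Algorithm 1 satisfies*
$$\sqrt{g(\bar\theta_{t_1})}\le14\Big(\sqrt{\mathrm{OPT}(W)}+D(W)\Big).$$
*In particular, $g(\bar\theta_{t_1})\le400\,(\mathrm{OPT}(W)+D(W)^2)$. If $D(W)=0$, then $g(\bar\theta_{t_1})\le150\,\mathrm{OPT}(W)$. These bounds hold for any values of $S$, $L$ and $\alpha\in(1/2,1]$ at the start of the window.*

By the last sentence, the loss only has to stay the same within the window. After a change of task, the guarantee applies to the new loss without resetting the averages.

### 5.1 Stochastic Gradient Descent

**Assumption 1.** The iterates follow
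$$w_k=w_{k-1}-\eta_k\big(H(w_{k-1}-\theta^\star)+\zeta_k\big),$$
where $w_0$ and the learning rates are deterministic and $0\le\eta_k\le\eta\le1/\|H\|$. The noise is adapted to a filtration $(\mathcal F_k)$ and satisfies
$$\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0,\qquad\mathbb E[\zeta_k\zeta_k^\top\mid\mathcal F_{k-1}]\preceq s_kH,\qquad\mathbb Es_k\le\sigma^2$$
for $k\le t_1E$, where $s_k\ge0$ is $\mathcal F_{k-1}$-measurable.

The schedule need not be monotone, and the noise may depend on the iterate. The standard example is the following.

**Assumption 2.** Examples $(x,y)$ are i.i.d. with $\mathbb Exx^\top=H$ and $y=x^\top\theta^\star+e$. They satisfy $\mathbb E[e\mid x]=0$, $\mathbb E[e^2\mid x]\le\sigma_0^2$, and $\mathbb E(a^\top x)^4\le\kappa(a^\top Ha)^2$ for all $a$. The loss is $f(\theta)=\mathbb E(x^\top\theta-y)^2$.

Under Assumption 2, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(a^\top x)^2(x^\top w-y)^2\big]\le(\sigma_0^2+\kappa g(w))\,a^\top Ha.$$
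Hence SGD on fresh minibatches of sizes $B_k$ meets the noise condition with $s_k=(\sigma_0^2+\kappa g(w_{k-1}))/B_k$ and $\sigma^2=\max_k\mathbb Es_k$.

**Theorem 2** (The defect of SGD). *Let Assumption 1 hold, with checkpoints or period means as inputs, and put $\rho=\eta\|H\|$. For period means and a constant learning rate, one may instead put $\rho=1/E$. Then every window of $n$ inputs has $\mathbb ED(W)^2\le4n^2\sigma^2\rho$, and so*
$$\mathbb Eg(\bar\theta_{t_1})\le400\,\mathbb E\,\mathrm{OPT}(W)+1600\,n^2\sigma^2\rho.$$

For period means over $T=nE$ steps at a constant rate, the remainder is of order $n^3\sigma^2/T$. The classical variance of averaged SGD is of order $d\sigma^2/T$. The next corollary makes this comparison precise.

**Corollary 3.** *In the setting of Theorem 2, suppose that*
$$d_{\mathrm{eff}}:=\frac{\min_{t\in W}\mathbb Eg(\theta_t)}{\sigma^2\rho}\ge n^3.$$
*Then $\mathbb Eg(\bar\theta_{t_1})\le2000\,\mathbb Eg\big(\sum_{t\in W}u_t\theta_t\big)$ for every deterministic probability vector $u$.*

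To interpret $d_{\mathrm{eff}}$, take a constant rate $\eta>0$ and noise covariance $\sigma^2H$, and let $\lambda_i$ be the eigenvalues of $H$. The expected excess loss of a checkpoint tends to $\sigma^2\sum_i\eta\lambda_i/(2-\eta\lambda_i)$. Late in training, $d_{\mathrm{eff}}$ is therefore of the order of the effective rank $\operatorname{tr}H/\|H\|$.

### 5.2 A Note on Generalization

In practice, the line searches use a finite validation set. The guarantee then carries over to the population loss with one more term.

**Proposition 4.** *Under Assumption 2, run Algorithm 1 on the mean squared error of $m$ examples that are independent of the inputs. For $W=\{1,\dots,n\}$, with $g$, $\mathrm{OPT}$ and $D$ referring to the population loss,*
$$\mathbb Eg(\bar\theta_n)\le2100\Big[\mathbb E\,\mathrm{OPT}(W)+\mathbb ED(W)^2+\frac nm\Big(\sigma_0^2+\kappa\sum_{t=1}^n\mathbb Eg(\theta_t)\Big)\Big].$$

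### 5.3 When the Guarantee Fails

First, the second average is needed. A *one-average rule* stores and reports
$$x_1=\theta_1,\qquad x_t=(1-\gamma_t)x_{t-1}+\gamma_t\theta_t,$$
where $\gamma_t\in[0,1]$ is any deterministic function of the functions $\gamma\mapsto f((1-\gamma)x_{s-1}+\gamma\theta_s)$ for $2\le s\le t$. Such a rule may remember any number of scalars. Like Algorithm 1, it is not told $f^\star$ or the schedule. Examples are greedy soups in order of arrival, exponential averages whose decay is adapted from these loss values, and Algorithm 1 without merging.

**Theorem 5** (One average is not enough). *For every one-average rule and every $C>0$, there are a convex quadratic loss and inputs on some window $W=\{1,\dots,n\}$ such that $D(W)=0$ and $g(x_n)>C\,\mathrm{OPT}(W)$.*

Second, more storage does not remove the defect. A *$k$-average rule* is any deterministic rule that retains $k$ affine combinations of the past inputs and reports an affine combination of these and the new input. Its coefficients may depend on $f$ and on all inputs so far.

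**Proposition 6** (The defect must be paid). *For every $k$-average rule, there are a convex quadratic loss and $2k+1$ inputs with $\mathrm{OPT}(W)=0$ and $D(W)^2\le2$ on which the last report has excess loss at least $1/9$.*

Thus the order of the remainder in Theorem 1 is optimal for any fixed amount of storage.

## 6 An Example

Let $n$ be even and $g(\theta)=\|\theta\|^2$, and let $e_1,\dots,e_n$ be the standard basis. Put $\theta_t=e_t$ for odd $t$ and $\theta_t=\sqrt n\,e_t$ for even $t$. This caricatures a run that alternates between quiet and noisy phases. Its defect is zero.

Any nondecreasing weights, including those of every tail, put mass at least $1/2$ on the $n/2$ noisy inputs. Their excess loss is therefore at least $n\cdot(1/2)^2/(n/2)=1/2$. The mean of the quiet inputs has excess loss $2/n$, so Algorithm 1 attains at most $300/n$. It beats the optimal tail by a factor of order $n$.

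## 7 Conclusions

On convex quadratic losses, two stored averages and at most three loss evaluations per input suffice to compete with every convex combination of the inputs at every evaluation. The price is a universal factor and a remainder that no deterministic constant-storage averaging rule can avoid in general. For SGD on least squares with sufficiently high-dimensional noise, the remainder is negligible.

The result is theoretical, and we report no experiments. The constants are large and have not been optimized. The bound of Theorem 2 can be uninformative when there are many evaluations and few noisy directions. Theorem 1 applies to momentum and adaptive optimizers, but we have not bounded their defects. Doing so, finding the best constant, and treating non-quadratic losses remain open.

## References

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. *COLT*, 2026.

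N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan, and J. Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347, 2014.

C. Demir, A. Sharma, and A.-C. Ngonga Ngomo. Adaptive stochastic weight averaging. arXiv preprint, 2024.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4, 1966.

Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. *SODA*, 2015.

P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, and A. G. Wilson. Averaging weights leads to wider optima and better generalization. arXiv:1803.05407, 2018.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. *JMLR*, 18, 2018.

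N. Le Roux. Anytime tail averaging. arXiv:1902.05083, 2019.

G. Melis. Two-Tailed Averaging: Anytime, adaptive, once-in-a-while optimal weight averaging for better generalization. arXiv:2209.12581, 2022.

A. Meterez, P. A. Nair, D. Morwani, C. Pehlevan, and S. Kakade. Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702, 2026.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

J. Shen and X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.

M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. arXiv:2203.05482, 2022.

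Q. Zhao, X. Li, and Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

D. Zou, J. Wu, V. Braverman, Q. Gu, and S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. *COLT*, 2021.

## Appendix A: Proofs for the Analysis of the Algorithm

Fix a window $W$ and a frame $\Phi$. Identify each weight vector $\theta$ with $\Phi(\theta-\theta^\star)$, so that excess loss becomes squared norm, and write $v_t$ for the inputs. Choose vectors $h_t$ whose coordinates are fading sequences with $|v_t-h_t|\le\varepsilon$, where $\varepsilon=(\varepsilon_i)$ is as in Definition 2. Inequalities, absolute values, powers and maxima of vectors are taken coordinatewise.

Let $y_t$ be the value of $S$ after input $t$ has been added and before any merge at that step. Put $r_t=\|y_t\|$. No operation increases $\|S\|$, so $r_t$ is nonincreasing and $g(\bar\theta_{t_1})\le r_{t_1}^2$.

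**Lemma 7** (Basic properties).

1. *If $y$ is the point of least norm on a segment and $p$ is an endpoint, then $\langle y,p\rangle\ge\|y\|^2$ and $\|p-y\|^2\le\|p\|^2-\|y\|^2$.*
2. *Let $\|A\|\le\|L\|$, let $B$ be the point of least norm on a segment with endpoint $A$, and let $L'$ be the point of least norm on $[L,B]$. Then*
$$\tfrac14\|B-L\|^2+\tfrac12\|A-B\|^2\le\|L\|^2-\|L'\|^2.$$

*Proof.* Both inequalities in part 1 restate the optimality condition $\langle y,p-y\rangle\ge0$. For part 2, comparing $L'$ with the midpoint of $[L,B]$ gives
$$\|L\|^2-\|L'\|^2\ge\tfrac12(\|L\|^2-\|B\|^2)+\tfrac14\|B-L\|^2.$$
By part 1, $\|L\|^2-\|B\|^2\ge\|A\|^2-\|B\|^2\ge\|A-B\|^2$. ∎

The next lemma is the core of the proof. It says that all future values of the short average lie below one vector of comparable norm, up to the defect.

**Lemma 8** (Envelope). *For $s\in W$, the vector $M_s=\max_{s\le t\le t_1}(y_t-3\varepsilon)_+$ satisfies $\|M_s\|^2\le75\,r_s^2$.*

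*Proof.* Cut $\{s,\dots,t_1\}$ after each step with a merge, obtaining nonempty pieces $I_0,\dots,I_J$. Every piece except possibly the last ends in a merge. A piece $I_k$ with $k\ge1$ starts from a state with $S=L=:L_k$ and $\alpha=1$.

Let $B_k$ and $A_k$ be the values of $y_t$ at the last and second-to-last steps of $I_k$. If $I_k$ has only one step, put $A_k=L_k$ when $k\ge1$ and $A_0=B_0$ when $k=0$. If $J\ge1$, let $L_{J+1}$ be the point of least norm on $[L_J,B_J]$. If $J=0$, put $L_1=0$. Define the vectors
$$c_k=\tfrac14(B_k-L_k)^2+\tfrac12(A_k-B_k)^2\quad(1\le k\le J),\qquad q=\Big(\sum_{k=1}^Jc_k\Big)^{1/2}.$$
Summing part 2 of Lemma 7 over the pieces gives
$$\|q\|\le\|L_1\|\le\|B_0\|\le\|A_0\|\le r_s.\tag{1}$$

Now fix one coordinate, so that all quantities in steps (i)–(iv) are real numbers.

*(i) Within a piece.* Suppose that $t\in I_k$ is not the last step of $I_k$. Then $A_k=\omega y_t+(1-\omega)x$, where $x$ is a convex combination of inputs from $W$. The coefficient $\omega\le1$ is the value of $\alpha$ after the second-to-last step divided by its value after step $t$. No merge occurred at the former step, so $\omega>1/2$. All inputs are at least $-\varepsilon$, hence $A_k+\varepsilon\ge\omega(y_t+\varepsilon)$, and
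$$y_t\le2\max(A_k,0)+\varepsilon.\tag{2}$$
At the last step, $y_t=B_k$. In particular, on $I_0$,
$$y_t\le\max(2|A_0|,|B_0|)+\varepsilon.\tag{3}$$

We claim that on all other pieces,
$$y_t\le2|L_1|+2\sqrt{10}\,q+3\varepsilon.\tag{4}$$
Assume $J\ge1$. Put $z=|L_1|+\varepsilon$, $\beta_k=|B_k-L_k|$ and $\delta_k=\beta_k+|A_k-B_k|$. Then
$$L_{k+1}\le L_k+\beta_k,\qquad\max(A_k,B_k)\le L_k+\delta_k.$$
We have $\beta_k\le2\sqrt{c_k}$, and by Cauchy–Schwarz,
$$\delta_k\le\sqrt{6c_k}\le\sqrt6\,q,\qquad\beta_k+\delta_{k+1}\le\sqrt{10(c_k+c_{k+1})}\le\sqrt{10}\,q.$$
Let $I_j$ be the piece containing the birth time of this coordinate. If the birth time precedes $I_1$, take $j=1$.

*(ii) Before the birth.* All inputs in $I_1,\dots,I_{j-1}$ are at most $\varepsilon$. The values $y_t$ on these pieces, and $L_j$, are convex combinations of $L_1$ and these inputs. They are therefore at most $z$, and (4) holds there.

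*(iii) On $I_j$ and $I_{j+1}$.* By (2), $y_t\le2(z+\delta_j)+\varepsilon$ on $I_j$. Since $L_{j+1}\le z+\beta_j$, we also have $y_t\le2(z+\beta_j+\delta_{j+1})+\varepsilon$ on $I_{j+1}$, if it exists. Both bounds cover the last step of the piece as well, and both imply (4).

*(iv) Afterwards.* If there is a later piece, then $I_{j+1}$ ends in a merge. Hence $B_{j+1}=\alpha L_{j+1}+(1-\alpha)x$, where $\alpha\le1/2$ and $x$ is a convex combination of the inputs in $I_{j+1}$. Thus
$$x=L_{j+1}+\frac{B_{j+1}-L_{j+1}}{1-\alpha}\le z+\beta_j+2\beta_{j+1}.$$
Every step of $I_{j+1}$ is strictly after the birth time, so $h_t$ is nonincreasing from the start of $I_{j+1}$. All inputs after $I_{j+1}$ are therefore at most $x+2\varepsilon$. Also, $L_{j+2}\le z+\beta_j+\beta_{j+1}$. Each later $y_t$ is a convex combination of $L_{j+2}$ and these inputs. Using $\varepsilon\le z$, we get
$$y_t\le z+\beta_j+2\beta_{j+1}+2\varepsilon\le2(z+\beta_j+\delta_{j+1})+\varepsilon,$$
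which completes the proof of (4).

By (3) and (4), in every coordinate,
$$M_s^2\le4A_0^2+B_0^2+\big(2|L_1|+2\sqrt{10}\,q\big)^2.$$
Summing over coordinates and using (1) gives $\|M_s\|^2\le\big(5+(2+2\sqrt{10})^2\big)r_s^2\le75\,r_s^2$. ∎

**Proof of Theorem 1.** Put $r=r_{t_1}$. We may assume $r>0$. Define
$$Y=\max_{t\in W}\frac{(y_t-3\varepsilon)_+}{r_t^2}.$$
We show that $Y$ is short and nearly separates all inputs from the origin.

Set $r_{t_0-1}=\infty$ and $p_s=r_s^{-4}-r_{s-1}^{-4}\ge0$. Since $r_t^{-4}=\sum_{s=t_0}^tp_s$, and $(y_t-3\varepsilon)_+\le M_s$ for $s\le t$, we have $Y^2\le\sum_{s\in W}p_sM_s^2$. Moreover,
$$p_sr_s^2=(r_s^{-2}-r_{s-1}^{-2})(1+r_s^2/r_{s-1}^2)\le2(r_s^{-2}-r_{s-1}^{-2}).$$
Lemma 8 and telescoping give $\|Y\|^2\le150/r^2$.

By Lemma 7, $\langle y_t,v_t\rangle\ge r_t^2$. Since $h_t\ge0$ and $r_t\ge r$,
$$1\le\frac{\langle y_t,h_t\rangle}{r_t^2}+\frac{\|\varepsilon\|}{r_t}\le\Big\langle Y+\frac{3\varepsilon}{r^2},\,h_t\Big\rangle+\frac{\|\varepsilon\|}{r}.$$
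Average this over $t$ with the optimal weights $u$. These satisfy $\|\sum_tu_th_t\|\le\sqrt{\mathrm{OPT}}+\|\varepsilon\|$. Neither $r$ nor $\mathrm{OPT}$ depends on the frame, so letting $\|\varepsilon\|$ tend to $D$ yields
$$1\le\Big(\frac{\sqrt{150}}r+\frac{3D}{r^2}\Big)\big(\sqrt{\mathrm{OPT}}+D\big)+\frac Dr.$$
For $D=0$, this is $r^2\le150\,\mathrm{OPT}$. In general, $x=(\sqrt{\mathrm{OPT}}+D)/r$ satisfies $1\le(\sqrt{150}+1)x+3x^2$. The right side is below $0.97$ at $x=1/14$, so $x>1/14$. ∎

## Appendix B: Proofs for Least Squares

**Proof of Theorem 2.** We construct a frame that places the noise of each step almost entirely in its own copy of $\mathbb R^d$.

*(i) Decomposition.* Work in an eigenbasis of $H$, and put $\Lambda=\|H\|$. Define
$$p_{k,l}(\lambda)=\prod_{j=k+1}^l(1-\eta_j\lambda)\ \text{ for }l\ge k,\qquad p_{k,l}(\lambda)=0\ \text{ for }l<k.$$
For checkpoints, let $\varphi_{k,t}=p_{k,tE}$. For period means, let $\varphi_{k,t}$ be the mean of $p_{k,l}$ over $(t-1)E<l\le tE$.

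For $\lambda\in[0,\Lambda]$, the sequence $t\mapsto\varphi_{k,t}(\lambda)$ is nonnegative. It vanishes before the period containing step $k$ and is nonincreasing from the next period on. For $k=0$, it is nonincreasing throughout. Its restriction to $W$ is therefore fading.

Let $\xi_0=H^{1/2}(w_0-\theta^\star)$ and $\xi_k=-\eta_kH^{1/2}\zeta_k$ for $k\ge1$. Let $X_k$ be the $d\times n$ matrix with columns $\varphi_{k,t}(H)\xi_k$, $t\in W$. Each row of $X_k$ is a fading sequence up to sign. Put $V_k=X_0+\dots+X_k$ and $K=t_1E$. Unrolling the recursion shows that the columns of $V_K$ are $v_t=H^{1/2}(\theta_t-\theta^\star)$.

*(ii) The frame.* Let $\iota_k$ embed $\mathbb R^d$ as block $k$ of $(\mathbb R^d)^{K+1}$, for $0\le k\le K$. Let $P_k$ be the orthogonal projector onto the column space of $V_k$. It is $\mathcal F_k$-measurable and has rank at most $n$. Define
$$Q_0=\iota_0,\qquad Q_k=Q_{k-1}P_{k-1}+\iota_k(I-P_{k-1}).$$
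By induction, $Q_k$ is an isometry into blocks $0,\dots,k$, because the two summands have orthogonal ranges. Consider the error
$$R_k=Q_kV_k-\sum_{j=0}^k\iota_jX_j.$$
The rows of $\sum_j\iota_jX_j$ are fading up to sign. Flipping the corresponding signs in $Q_KH^{1/2}$ gives a frame, which shows that $D(W)^2\le\|R_K\|_F^2$.

We have $R_0=0$. Since $Q_kV_{k-1}=Q_{k-1}V_{k-1}$,
$$R_k-R_{k-1}=(Q_{k-1}-\iota_k)P_{k-1}X_k.$$
These increments are martingale differences. The isometries $Q_{k-1}$ and $\iota_k$ have orthogonal ranges, so
$$\mathbb E\|R_K\|_F^2=2\sum_{k=1}^K\mathbb E\|P_{k-1}X_k\|_F^2.$$
Put $\pi_{k,t}=\max_{0\le\lambda\le\Lambda}\eta_k\lambda\varphi_{k,t}(\lambda)$. Given $\mathcal F_{k-1}$, column $t$ of $X_k$ has mean zero and covariance at most $s_k\pi_{k,t}^2I$. As $P_{k-1}$ has rank at most $n$,
$$\mathbb ED(W)^2\le2n\sigma^2\sum_{t\in W}\sum_{k\ge1}\pi_{k,t}^2.$$
It remains to prove that $\sum_k\pi_{k,t}^2\le2\rho$ for each $t$.

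*(iii) Any schedule.* Fix a step $l$, and put $\tau_k=\Lambda\sum_{j=k+1}^l\eta_j$ for $0\le k\le l$. From $1-x\le e^{-x}\le1/(1+x)$ for $x\ge0$, we obtain
$$\eta_k\lambda p_{k,l}(\lambda)\le\frac{\eta_k\lambda}{1+\lambda\tau_k/\Lambda}\le\frac{\eta_k\Lambda}{1+\tau_k}.$$
Since $\tau_{k-1}-\tau_k=\eta_k\Lambda\le\eta\Lambda\le1$, we have $1+\tau_{k-1}\le2(1+\tau_k)$. Therefore
$$\sum_{k=1}^l\Big(\frac{\eta_k\Lambda}{1+\tau_k}\Big)^2\le2\eta\Lambda\sum_{k=1}^l\Big(\frac1{1+\tau_k}-\frac1{1+\tau_{k-1}}\Big)\le2\eta\Lambda.$$
This proves the claim for checkpoints. For period means, it follows by averaging over $l$ and applying Jensen's inequality.

*(iv) Period means at a constant rate.* Write $\eta$ for the rate. For $k\le tE$, put $m=tE-k+1$. The $m$ numbers $\eta\lambda(1-\eta\lambda)^j$, $0\le j<m$, are nonincreasing and sum to at most $1$. If $m\le E$, then $\eta\lambda\varphi_{k,t}(\lambda)$ is their sum divided by $E$. If $m>E$, it is the mean of the last $E$ of them, which is at most $1/m$. Hence
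$$\sum_k\pi_{k,t}^2\le\sum_{m\ge1}\max(E,m)^{-2}\le2/E.$$
This proves the bound on the defect. The bound on the loss follows from Theorem 1. ∎

**Proof of Corollary 3.** Martingale differences are orthogonal, so
$$\mathbb E\langle v_s,v_t\rangle=\sum_k\mathbb E\,\xi_k^\top\varphi_{k,s}(H)\varphi_{k,t}(H)\xi_k\ge0.$$
Thus $R=\mathbb Eg(\sum_tu_t\theta_t)$ satisfies
$$R\ge\sum_tu_t^2\,\mathbb Eg(\theta_t)\ge d_{\mathrm{eff}}\,\sigma^2\rho/n\ge n^2\sigma^2\rho.$$
Also $\mathbb E\,\mathrm{OPT}(W)\le R$. Substitute both bounds into Theorem 2. ∎

**Proof of Proposition 4.** Condition on the inputs. Let $v_t=H^{1/2}(\theta_t-\theta^\star)$, and let $\mathcal V$ be their span. For each validation example, let $\tilde x_i$ be the projection of $(H^{1/2})^+x_i$ onto $\mathcal V$. Then $M=\frac1m\sum_i\tilde x_i\tilde x_i^\top$ has mean $I$ on $\mathcal V$.

Restrict the parameters to $\theta^\star+\operatorname{span}\{\theta_t-\theta^\star\}$, which the algorithm never leaves, and write $v=H^{1/2}(\theta-\theta^\star)$. The validation loss is $\|Xv-e/\sqrt m\|^2$, where $X$ has rows $\tilde x_i^\top/\sqrt m$ and $e$ is the vector of label noises. Take the polar decomposition $X=UM^{1/2}$, with $U$ a partial isometry from the range of $M$ onto the range of $X$. Putting $z=U^\top e/\sqrt m$, the excess validation loss on this affine space is $\|M^{1/2}v-z\|^2$. Define
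$$\delta_1^2=\sum_t\|(M^{1/2}-I)v_t\|^2,\qquad\delta_2=\|z\|,\qquad\delta=\delta_1+\delta_2.$$

At every convex combination of the inputs, the square roots of the two excess losses differ by at most $\delta$. Next, any population frame has the form $QH^{1/2}$, with $Q$ isometric on $\mathcal V$. Then $QM^{1/2}H^{1/2}$ is a validation frame, in which input $t$ is displaced by $Q(M^{1/2}-I)v_t-Qz$. The coordinatewise maximum of the absolute displacements has norm at most $\delta$, so the validation defect is at most $D+\delta$. Theorem 1, applied to the validation loss, gives
$$\sqrt{g(\bar\theta_n)}\le14\big(\sqrt{\mathrm{OPT}}+D\big)+29(\delta_1+\delta_2).$$
By Cauchy–Schwarz, $g(\bar\theta_n)\le2074\,(\mathrm{OPT}+D^2+\delta_1^2+\delta_2^2)$.

Since $UU^\top$ is a projector of rank at most $n$ determined by the features, $\mathbb E\delta_2^2\le n\sigma_0^2/m$. Finally, $|\sqrt\mu-1|\le|\mu-1|$ for $\mu\ge0$, so for $v\in\mathcal V$,
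$$\mathbb E\|(M^{1/2}-I)v\|^2\le\mathbb E\|(M-I)v\|^2\le\frac1m\mathbb E\big[\|\tilde x\|^2\langle\tilde x,v\rangle^2\big]\le\frac{\kappa n}m\|v\|^2.$$
The last step applies Cauchy–Schwarz and the fourth moment bound in an orthonormal basis of $\mathcal V$. Sum over $t$ and take expectations over the inputs. ∎

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 5.** Suppose that a one-average rule has $g(x_n)\le C\,\mathrm{OPT}$ on all sequences with zero defect. We generate one transcript of observations that is consistent with many values of $f^\star$.

*(i) The transcript.* Put $Z_1=P_1=0$ and $\gamma_1=1$. For $t\ge2$, let
$$Z_t=(1-\gamma_{t-1})Z_{t-1}+1,\qquad\ell_t(\gamma)=-(1-\gamma)^2P_{t-1}-2\gamma(1-\gamma)Z_t.$$
Show the rule $\ell_t$ as the loss along its line at step $t$. Let $\gamma_t$ be its answer, and put $P_t=-\ell_t(\gamma_t)\ge0$. Write $F_n=\max_{t\le n}Z_t$.

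*(ii) Its realizations.* Fix $n\ge2$ and any $F\ge F_n$. Take $f(\theta)=\|\theta\|^2-F$ on $\mathbb R^n$ and $\theta_1=\sqrt F\,e_1$. For $2\le t\le n$, let
$$\theta_t=a_t\theta_{t-1}+\sqrt{F(1-a_t^2)}\,e_t,\qquad a_t=\frac{F-Z_t}{F-Z_t+1}\in[0,1).$$
Every coordinate is fading, so the defect is zero. Also, $\|\theta_t\|^2=F$. We claim that
$$\|x_t\|^2=F-P_t,\qquad\langle x_t,\theta_t\rangle=F-Z_{t+1}+1.$$
This holds for $t=1$. If it holds for $t-1$, then $\langle x_{t-1},\theta_t\rangle=F-Z_t$, because $e_t$ is orthogonal to $x_{t-1}$. The loss along the line is therefore $\ell_t$, and the rule answers $\gamma_t$. This gives $\|x_t\|^2=F-P_t$ and $\langle x_t,\theta_t\rangle=F-(1-\gamma_t)Z_t$, as claimed. In particular, $P_n\le F_n$ and $2Z_t-P_{t-1}=\|\theta_t-x_{t-1}\|^2\ge0$.

Put $a_1=0$ and
$$\tau=\sum_{t=1}^n(1-a_t)=1+\sum_{t=2}^n\frac1{F-Z_t+1}.$$
For $s\le t$, we have $\langle\theta_s,\theta_t\rangle=F\prod_{j=s+1}^ta_j$. Telescoping gives $\sum_{s\le t}(1-a_s)\langle\theta_s,\theta_t\rangle=F$. Hence $\|\sum_t(1-a_t)\theta_t\|^2\le2F\tau$, and $\mathrm{OPT}\le2F/\tau$. Our supposition now says that
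$$F-P_n\le2CF/\tau\qquad\text{for all }n\ge2\text{ and }F\ge F_n.\tag{5}$$

*(iii) The rule must make linear progress.* Take $F=2F_n$. Then $\tau\ge n/(2F_n)$ and $F-P_n\ge F_n$, so (5) gives $F_n\ge n/(8C)$.

Next, take $F=F_n$. The sequence $Z_t$ starts at $0$, rises by at most $1$ per step, and reaches $F$. It therefore visits each interval $(F-k,F-k+1]$ with $1\le k\le\lfloor F\rfloor$. Thus
$$\tau\ge1+\sum_{k=1}^{\lfloor F\rfloor}\frac1{k+1}\ge\ln(F_n+1).$$
Since $F_n\to\infty$, (5) gives $P_n/F_n\to1$. Consequently, $\liminf_nP_n/n\ge1/(8C)$.

*(iv) Its progress is sublinear.* Let $\delta_t=1-P_{t-1}/F_t\in[0,1]$. Since $F_{t-1}\le F_t\le F_{t-1}+1$, step (iii) shows that $\delta_t\to0$. Using $Z_t\le F_t$,
$$P_t-P_{t-1}=2\gamma_t(Z_t-P_{t-1})-\gamma_t^2(2Z_t-P_{t-1})\le2\delta_t\gamma_tZ_t.$$
The numbers $\gamma_tZ_t=Z_t+1-Z_{t+1}$ are nonnegative, and their sum over $2\le t\le n$ is at most $n$. Hence $P_n=o(n)$, contradicting step (iii). ∎

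**Proof of Proposition 6.** We use a familiar device from streaming lower bounds: the last input points away from a direction that the rule has not retained.

Take $g(\theta)=\|\theta\|^2$ on $\mathbb R^{2k+1}$, with basis $e_0,\dots,e_{2k}$. Present $\theta_t=e_0+e_t$ for $1\le t\le2k$. Each retained vector has $e_0$-coordinate $1$. Their remaining parts span a subspace of dimension at most $k$. If $P$ projects onto it, then $\sum_{j=1}^{2k}\|Pe_j\|^2\le k$, so some $j\ge1$ has $\|e_j-Pe_j\|^2\ge1/2$.

Present $\theta_{2k+1}=-\theta_j$. The midpoint of this input and $\theta_j$ is the origin, so $\mathrm{OPT}=0$. Replacing the last input by zero makes every coordinate fading and changes two coordinates by $1$, so $D^2\le2$.

If the report gives coefficient $\lambda$ to the last input, then its $e_0$-coordinate is $1-2\lambda$, and its remaining part has squared norm at least $\lambda^2/2$. Its excess loss is therefore at least
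$$\min_\lambda\big[(1-2\lambda)^2+\lambda^2/2\big]=1/9.\qquad∎$$
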